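\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Jac}{\operatorname{D}}
\newcommand{\sJ}{\mathscr{J}}
\newcommand{\sR}{\mathscr{R}}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of Rational Immersion for Port-Hamiltonian Systems
with Differential Algebraic Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Port-Hamiltonian (pH) systems with a rational Hamiltonian and analytic,
differential algebraic coefficients can be lifted to rational systems with the
same interconnection, energy, dissipation and output. We give a short,
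self-contained proof of this theorem of Itani, Schaller, Worthmann and
Faulwasser. The lifted state is an explicit list of partial derivatives, and it
is defined on the whole state space. The denominators of the rational system may
vanish on a nowhere dense subset of the lifted manifold, across which the system
extends analytically along the manifold. Off this subset, one more coordinate
gives a polynomial system. A scalar example shows that the subset cannot be
removed: the theorem is false if it is read as excluding poles on the lifted
manifold.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Sum-of-squares methods need polynomial models. A non-polynomial model can often
be brought within their reach by adding state variables \cite{PP05}, or by
immersing it into a larger system with the same input-output behavior
\cite{FK83,Oht05}. For a port-Hamiltonian (pH) system \cite{SJ14}, the new model
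should also retain the energy, the interconnection and the dissipation. The main
result of Itani, Schaller, Worthmann and Faulwasser \cite[Theorem~3]{ISWF26}
provides such a model in rational form, assuming that the Hamiltonian is rational
and the other coefficients are differential algebraic (DA). Their proof uses
closure properties of DA functions to show that the drift is DA. It then invokes
Ohtsuka's theorem \cite{Oht05} that the differential field of the system is
finitely generated, adds the state to a set of generators, and recovers the
structure matrices in the new coordinates.

In this paper, we write the lifted state down at the outset. It consists of the
state and the partial derivatives of the coefficients up to a fixed order in each
variable. The quotient rule shows that its Jacobian is rational, and one matrix
identity then gives the pH structure. Neither differential fields nor closure
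theorems are invoked, and the state space may be any open set.

One point in the statement needs care. In \cite{ISWF26}, the lifted manifold is
placed inside the open set on which the rational system is defined. If this is
taken to mean that no denominator vanishes on the manifold, then the theorem is
false (Proposition~\ref{prop:poles}). The argument in \cite{ISWF26} yields
identities in a field of functions, which allows denominators to have zeros. We
prove the theorem in this sense, with all seven of its conclusions, on the whole
state space and under no additional assumption. The polynomial version
\cite[Theorem~4]{ISWF26} follows on an open dense subset, and the same
proposition shows that some restriction is necessary there.

The ingredients are known, and our contribution is the shorter route. Solving a
differentiated equation for its highest derivative is classical \cite{Ritt50};
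see \cite{vdH19} for multivariate power series. The closest precedent for
Lemma~\ref{lem:lift} is Kawamura's \cite[Lemma~5]{Kaw07}. It shows by induction
that, on a connected domain, the derivatives of bounded order in each variable
generate the field of all derivatives of a DA function. Our variant needs no
induction over the derivatives, names the denominator and covers disconnected
domains. The block matrices in \eqref{eq:blocks} are those of \cite{ISWF26}.
Adjoining a single reciprocal on an open dense set appears in
\cite[Proposition~2]{IF26}, whose proof also relies on Ohtsuka's theorem. The
function in our counterexample, and the arithmetic reason why it solves no regular
polynomial system, appear in \cite[Appendix~A]{Bin24}.

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} proves the
rational and the polynomial representation, and Section~\ref{sec:examples} gives
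examples without and with poles. Section~\ref{sec:conclusion} concludes.

\paragraph{Notation}
We write $\partial_i=\partial/\partial x_i$ and
$\partial^\beta=\partial_1^{\beta_1}\cdots\partial_n^{\beta_n}$. The Jacobian of
$\Psi$ is $\Jac\Psi$, and $\col(\cdot)$ stacks its arguments vertically. For a
nonzero polynomial $s\in\R[\bar x]$, the ring $\R[\bar x,1/s]$ consists of the
rational functions whose denominator is a power of $s$. Analytic means
real-analytic.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Problem Statement}

On a nonempty open set $\D\subseteq\R^n$, consider the pH system
\begin{equation}\label{eq:pH}
\dot x=\bigl(J(x)-R(x)\bigr)\nabla H(x)+G(x)u,\qquad y=G(x)^\top\nabla H(x),
\end{equation}
with $G=[g_1\ \cdots\ g_m]$, $J=-J^\top$ and $R=R^\top\succeq0$. All functions
are analytic on $\D$, and inputs are piecewise continuous. We seek a rational
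system of the same form that reproduces \eqref{eq:pH} on the graph of an analytic
map.

\subsection{Immersions}

\begin{definition}[DA function \cite{Oht05,ISWF26}]
An analytic function $\alpha:\D\to\R$ is \emph{differential algebraic} if, for
each $i=1,\dots,n$, there is a nonzero real polynomial $p_i$ such that
\begin{equation}\label{eq:ADE}
p_i\bigl(x,\alpha,\partial_i\alpha,\dots,\partial_i^{\rho_i}\alpha\bigr)=0
\quad\text{on }\D .
\end{equation}
\end{definition}

\begin{definition}[Rational identities along a map]\label{def:along}
Let $\Psi:\D\to\R^{\bar n}$ be analytic. A polynomial $s\in\R[\bar x]$ is
\emph{admissible} if the open set
\[
\D_s:=\{x\in\D: s(\Psi(x))\neq0\}
\]
is dense in $\D$. Given such an $s$, an $F\in\R[\bar x,1/s]$ and an analytic
function $\varphi$ on $\D$, we write $F\circ\Psi=\varphi$ if this equality holds
on $\D_s$. In that case $F(\Psi(x))$ denotes $\varphi(x)$ for \emph{every}
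$x\in\D$.
\end{definition}

Thus the value at a zero of $s$ is the limit along $\Psi$. By the identity
theorem, $s$ is admissible if and only if $s\circ\Psi$ vanishes identically on no
connected component of $\D$. Products of admissible polynomials are admissible.
For connected $\D$, Definition~\ref{def:along} describes equality in the field
$\R(\Psi(x))$, which is the notion used in \cite[Theorem~1]{ISWF26}.

\begin{definition}[Lifted immersion \cite{ISWF26}]\label{def:imm}
A \emph{lifted state} is a map $\Psi(x)=\col(x,\psi(x))$, where
$\psi:\D\to\R^N$, $N\geq1$, has DA entries. Consider a system
$\dot x=f_0+\sum_{i=1}^m f_iu_i$, $y=h$, and a second system with data
$\bar f_j,\bar h$. A map $\Psi$ is an \emph{invariant immersion} of the first
into the second if
\[
\bar f_j\circ\Psi=\Jac\Psi\,f_j\quad(j=0,\dots,m),\qquad \bar h\circ\Psi=h .
\]
It is a \emph{lifted immersion} if, in addition, it is a lifted state and
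$\Jac\Psi=E\circ\Psi$ for a rational matrix $E$.
\end{definition}

The further requirement in \cite[Definition~3]{ISWF26}, that the $f_j$ be
analytic functions of $\Psi$, is automatic because $\Psi$ contains $x$.

\section{Structure-preserving Immersion of Port-Hamiltonian Systems}
\label{sec:main}

We first construct the lifted state.

\begin{lemma}[Lifting by derivatives]\label{lem:lift}
Let $\mathcal A$ be a nonempty finite set of DA functions on $\D$. Then there are
a lifted state $\Psi=\col(x,\psi)$ such that $\psi$ contains every member of
$\mathcal A$, an admissible polynomial $s$, and a matrix $P$ over
$\R[\bar x,1/s]$ with
\begin{equation}\label{eq:jac}
\Jac\psi=P\circ\Psi .
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho$ bound the orders $\rho_i$ in \eqref{eq:ADE} for all
$\alpha\in\mathcal A$, and let $\psi$ list the functions
\[
\partial^\beta\alpha,\qquad \alpha\in\mathcal A,\quad\beta\in\{0,\dots,\rho\}^n .
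\]
Suppose first that $\D$ is connected. Fix $\alpha$ and $i$, and put
$z=(x,\alpha,\partial_i\alpha,\dots,\partial_i^\rho\alpha)$. Choose a nonzero
polynomial $q$ of least total degree with $q(z)=0$ on $\D$. Since $\D$ is open,
$q$ is not a polynomial in $x$ alone. Let $\partial_i^r\alpha$ be the last
argument on which $q$ depends, and let $S$ be the partial derivative of $q$ with
respect to that argument. Then $S$ is nonzero and has smaller degree than $q$, so
$S(z)\not\equiv0$. Applying $\partial_i^{\rho+1-r}$ to $q(z)=0$ gives
\begin{equation}\label{eq:solved}
S(z)\,\partial_i^{\rho+1}\alpha=T(z)
\end{equation}
with a polynomial $T$. The entries of $z$ are entries of $\Psi$, so $S$ is an
admissible polynomial in $\bar x$. Let $s$ be the product of these polynomials
over all $\alpha$ and $i$.

Consider an entry $\partial_i\partial^\beta\alpha$ of $\Jac\psi$. If
$\beta_i<\rho$, it is an entry of $\psi$. If $\beta_i=\rho$, then on $\D_s$ it
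equals $\partial^\gamma\bigl(T(z)/S(z)\bigr)$, where $\gamma$ is $\beta$ with its
$i$th entry set to zero. For $\gamma'\leq\gamma$, every entry of
$\partial^{\gamma'}z$ is an entry of $\Psi$ or a constant. By the quotient rule,
$\partial_i\partial^\beta\alpha$ is therefore a polynomial in $\Psi$ divided by a
power of $S(z)$. This proves \eqref{eq:jac}.

If $\D$ is disconnected, choose $q$ on each component. The degrees of $S$ and $T$
never exceed that of $p_i$. Hence \eqref{eq:solved} holds on $\D$ with finitely
many coefficients, each a locally constant function. Append these to $\psi$.
Their derivatives vanish, so the argument above is unchanged.

It remains to see that $\psi$ has DA entries. Let $\mathcal B$ be the
$\R$-algebra of functions on $\D_s$ generated by the entries of $\Psi$ and by
$1/(s\circ\Psi)$, which are $k$ functions in all. By \eqref{eq:jac}, $\mathcal B$
is closed under each $\partial_i$. For $\varphi\in\mathcal B$, the $k+1$
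functions $\varphi,\partial_i\varphi,\dots,\partial_i^k\varphi$ are thus
polynomials in the $k$ generators. Any $k+1$ polynomials in $k$ indeterminates
are algebraically dependent, so $\varphi$ is DA on $\D_s$. For an entry of
$\psi$, the equations extend to $\D$ by continuity.
\end{proof}

The hypotheses of the main result are those of \cite{ISWF26}.

\begin{assumption}[Rational Hamiltonian]\label{as:H}
$H=a/b$ with $a,b\in\R[x]$ and $b\neq0$.
\end{assumption}

\begin{assumption}[DA coefficients]\label{as:DA}
The entries of $J$, $R$ and $G$ are DA functions on $\D$.
\end{assumption}

\begin{theorem}[Rational representation]\label{thm:rat}
Let \eqref{eq:pH} satisfy Assumptions~\ref{as:H} and~\ref{as:DA}. Then there are
a lifted state $\Psi:\D\to\R^{\bar n}$ with $\bar n>n$, an admissible polynomial
$s$, and a system
\begin{equation}\label{eq:lifted}
\dot{\bar x}=\bigl(\sJ(\bar x)-\sR(\bar x)\bigr)\nabla\bar H(\bar x)
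+\lambda(\bar x)u,\qquad \bar y=\lambda(\bar x)^\top\nabla\bar H(\bar x)
\end{equation}
on $\overline\D:=\D\times\R^{\bar n-n}\supseteq\Psi(\D)$, with possible poles on
$\{s=0\}$, that have the following properties. Values at $\Psi(x)$ are those of
Definition~\ref{def:along}, and they exist for all $x\in\D$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Lifting: $\Psi$ is a lifted immersion of \eqref{eq:pH} into
\eqref{eq:lifted}.
\item Invariance: $\Psi(\D)$ is an embedded submanifold of $\R^{\bar n}$, the
vector fields of \eqref{eq:lifted} are tangent to it, and $\Psi$ maps solutions
of \eqref{eq:pH} to solutions of \eqref{eq:lifted}. Every solution in
$\overline\D\setminus\{s=0\}$ that meets $\Psi(\D)$ lies in $\Psi(\D)$.
\item Output: $\bar y\circ\Psi=y$.
\item Rationality: $\bar H$ and the entries of $\sJ$, $\sR$ and $\lambda$ belong
to $\R[\bar x,1/s]$.
\item Interconnection: $\sJ=\operatorname{diag}(\bar J,0)$ is skew-symmetric, and
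$\bar J\circ\Psi=J$.
\item Energy: $\bar H\circ\Psi=H$.
\item Dissipation: $\sR$ is symmetric, and
$(\nabla\bar H^\top\sR\,\nabla\bar H)\circ\Psi=\nabla H^\top R\,\nabla H\geq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1: the system.}
Apply Lemma~\ref{lem:lift} to the entries of $J$, $R$ and $G$, and multiply $s$
by the admissible polynomial $b$. Each of these entries is a coordinate of
$\Psi$. Hence there are matrices $\bar J=-\bar J^\top$, $\bar R=\bar R^\top$ and
$\bar G$, linear in $\bar x$, whose compositions with $\Psi$ are $J$, $R$ and
$G$. (For $\bar J$ and $\bar R$, read off the upper triangle and reflect it.)
Regard $H$ as a function $\bar H$ of $\bar x$ through the first $n$ coordinates,
so that $\nabla\bar H=\col(\nabla H,0)$. With $E=\col(I_n,P)$ and
$\Lambda=P(\bar R-\bar J)$, set
\begin{equation}\label{eq:blocks}
\sJ=\begin{bmatrix}\bar J&0\\0&0\end{bmatrix},\qquad
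\sR=\begin{bmatrix}\bar R&\Lambda^\top\\ \Lambda&0\end{bmatrix},\qquad
\lambda=E\bar G .
\end{equation}
Properties (iv)--(vi) hold by construction. Block multiplication gives
$\nabla\bar H^\top\sR\,\nabla\bar H=\nabla H^\top\bar R\,\nabla H$, which is
(vii), and it turns \eqref{eq:lifted} into
\begin{equation}\label{eq:factor}
\dot{\bar x}=E\,\bigl((\bar J-\bar R)\nabla H+\bar Gu\bigr),\qquad
\bar y=\bar G^\top\nabla H .
\end{equation}
Since $E\circ\Psi=\Jac\Psi$ by \eqref{eq:jac}, this proves (i) and (iii).

\emph{Part 2: invariance.}
As the graph of $\psi$, the set $\Psi(\D)$ is an embedded submanifold and is
closed in $\overline\D$. Tangency and the lifting of solutions follow from (i)
and the chain rule. Now take a solution in $\overline\D\setminus\{s=0\}$, where
the vector fields are analytic. The set of times at which it lies in $\Psi(\D)$
is closed. It is also open, because near any such time the solution coincides, by
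uniqueness, with a lifted solution of \eqref{eq:pH}. This proves (ii).
\end{proof}

Passivity on $\Psi(\D)$ is immediate. Along a lifted solution, (v) and (vii) give
$\frac{\mathrm d}{\mathrm dt}\bar H=\bar y^\top u-\nabla H^\top R\,\nabla H
\leq\bar y^\top u$.

\begin{remark}[Lifting the coefficients]
The lifted state in \cite{ISWF26} is built from the drift $(J-R)\nabla H$, the
input vector fields and the output. These need not determine $J$: they do not
involve $J_{jk}$ if $H$ depends on neither $x_j$ nor $x_k$. Lifting the entries
themselves avoids this difficulty and makes (v) immediate.
\end{remark}

\begin{theorem}[Polynomial representation]\label{thm:poly}
Let Assumptions~\ref{as:H} and~\ref{as:DA} hold, and let \eqref{eq:lifted} be the
system constructed above. On $\overline\D\setminus\{s=0\}$, the map
$\iota(\bar x)=\col(\bar x,1/s(\bar x))$ is an invariant immersion of
\eqref{eq:lifted} into a system of the same form with the same Hamiltonian, whose
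structure matrices, vector fields and output are polynomial. For this system and
the lifted state $\iota\circ\Psi$, properties (i)--(vii) hold without poles, with
the open dense set $\D_s$ in place of $\D$.
\end{theorem}

\begin{proof}
Call the new coordinate $w$. Append the row $-w^2\,\nabla s^\top E$ to $P$, and
replace $1/s$ by $w$ throughout. This gives a polynomial matrix $\hat P$. Form
\eqref{eq:blocks} with $\hat P$ in place of $P$, and multiply the three matrices
by $\kappa=(sw)^2$. Since $b$ divides $s$, the vector $\kappa\nabla H$ is
polynomial. Hence so are the new vector fields and the new output.

On the image of $\iota$ we have $\kappa=1$ and $\col(I_n,\hat P)=\Jac\iota\,E$.
By \eqref{eq:factor}, $\iota$ is an invariant immersion. Moreover,
$\hat P\circ\iota\circ\Psi$ is the Jacobian of $\col(\psi,1/(s\circ\Psi))$ on
$\D_s$. The entries of this map lie in the algebra $\mathcal B$ from the proof of
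Lemma~\ref{lem:lift}, formed with the present $s$, so they are DA. The proof of
Theorem~\ref{thm:rat} now applies on $\D_s$. The only denominator left is $b$,
which has no zero there.
\end{proof}

\section{Illustrative Examples}\label{sec:examples}

\subsection{Exponential and Trigonometric Terms}

In the examples of \cite{ISWF26}, including the rolling coin, $H$ is a polynomial
and the nonconstant coefficients are of the form $e^{x_j}$, $\pm\cos x_j$ or
$\pm\sin x_j$. In each variable, every coefficient satisfies one of the equations
$\partial_i\alpha=0$, $\partial_i\alpha=\alpha$ and $\partial_i^2\alpha=-\alpha$.
With $\rho=2$, every $q$ in the proof of Lemma~\ref{lem:lift} therefore has
degree one, and every $S$ is a nonzero constant. Thus $\D_s=\D$, and
\eqref{eq:lifted} is already polynomial. More generally, no pole meets $\Psi(\D)$
whenever $b$ and the functions $S(z)$ in \eqref{eq:solved} have no zeros in $\D$.

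\subsection{Poles That Cannot Be Avoided}

Consider \eqref{eq:pH} on $\D=\R$ with two inputs and
\begin{equation}\label{eq:ex}
J=R=0,\qquad H=\tfrac12x^2,\qquad g_1=1,\qquad
g_2=\varphi(x):=\frac{e^x-1}{x}=\sum_{k\geq0}\frac{x^k}{(k+1)!} .
\end{equation}
The function $\varphi$ is analytic on $\R$ and satisfies
$x\varphi'=(x-1)\varphi+1$, so both assumptions hold. The conclusions of
Theorem~\ref{thm:rat} hold with $\Psi=\col(x,\varphi)$, $s=\bar x_1$ and
$P=\bar x_2+(1-\bar x_2)/\bar x_1$. The denominator vanishes at $\Psi(0)$,
although $P\circ\Psi=\varphi'$ is analytic there. No other lifting removes the
pole.

\begin{proposition}[Failure of the pole-free statement]\label{prop:poles}
For \eqref{eq:ex}, there is no lifted state $\Psi$ near $0$ and no rational
system \eqref{eq:lifted} with all denominators nonzero at $\Psi(0)$ such that the
image of $\Psi$ is invariant for all inputs, $\bar y\circ\Psi=y$ and
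$\bar H\circ\Psi=H$. In particular, there is no such polynomial system.
\end{proposition}

\begin{proof}
Suppose otherwise, and work near $0$. By invariance, the columns of $\lambda$
satisfy $\lambda_i\circ\Psi=v_i\Psi'$ with continuous scalar functions $v_i$.
Then
\[
xg_i=\bar y_i\circ\Psi=v_i\,(\bar H\circ\Psi)'=xv_i ,
\]
so $v_i=g_i$. Hence $\lambda_1\circ\Psi=\Psi'$, and the first entry $h$ of
$\lambda_2$ satisfies $h\circ\Psi=\varphi$. Writing $L=\lambda_1^\top\nabla$, we
obtain $\varphi^{(k)}=(L^kh)\circ\Psi$ for all $k\geq0$.

Let $d$ be a common denominator of $h$ and $\lambda_1$ with $d(\Psi(0))\neq0$.
Let $A\subset\R$ be the ring generated by $1/d(\Psi(0))$, the entries of
$\Psi(0)$, and the coefficients of the polynomials $d$, $dh$ and $d\lambda_1$.
The ring $A[\bar x,1/d]$ contains $h$ and is closed under $L$, and evaluation at
$\Psi(0)$ maps it into $A$. Therefore
\[
\frac1{k+1}=\varphi^{(k)}(0)\in A\qquad\text{for all }k\geq0 .
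\]
However, a field that is finitely generated as a ring is finite
\cite[Theorem~4.19, applied over $\mathbb Z$]{Eis95}. The quotient of $A$ by a
maximal ideal thus has prime characteristic $p$. Then $p$ lies in that ideal,
which contradicts $1/p\in A$.
\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

For a pH system with a rational Hamiltonian and DA coefficients, the derivatives
of the coefficients up to a fixed order in each variable provide a
structure-preserving rational lift. Its denominators may vanish on a nowhere
dense part of the lifted manifold, and this cannot be avoided in general. Off
that part, one more coordinate makes the system polynomial. The list of
derivatives is usually redundant, and choosing a small sublist is a natural next
step for sum-of-squares design.

\end{document}
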